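\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage, amsmath, amsthm, amsfonts, mathtools}
\usepackage{thmtools, thm-restate}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{xmp}[thm]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle #1|}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\chan}[1]{\mathcal{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\acc}{\mathrm{acc}}

\title{A Simpler Lower Bound for Quantum Channel Testing,\\ and Why the ACID Norm Is Average-Case}
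\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rosenthal, Aaronson, Subramanian, Datta and Gur showed that certifying \emph{any} quantum channel with input dimension $\din$ and output dimension at least $2$, to within diamond distance $\eps \le 1$, takes $\Omega(\sqrt{\din}/\eps)$ queries, even for coherent and adaptive testers. We give a simpler, self-contained proof, built on one convexity inequality for vectors. It adapts an idea of Regev and Schiff, and it yields the stronger bound $\din/(18\eps)$, which confirms a conjecture of Rosenthal et al.

We also give a short proof of their companion theorem: up to constant factors, the trace norm of the Choi operator (the \emph{ACID norm}) describes how a superoperator acts on a Haar random input with an ancilla of dimension $\Omega(\din)$. Our proof removes the extra hypothesis that they needed for the lower tail.
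\end{abstract}

\tableofcontents

\section{Introduction}

A property tester tries to tell an object that has some property from one that is far from having it, while looking at the object as little as possible. How little is possible depends on the meaning of ``far''. In this paper the object is a \emph{quantum channel}, i.e.\ a completely positive, trace-preserving linear map from $\C^{\din \times \din}$ to $\C^{\dout \times \dout}$. The property is equality to a known channel $\chan N$, and the task is called \emph{channel certification}.

Montanaro and de Wolf~\cite{MdW16} noted that certifying a unitary channel in diamond distance is at least as hard as unstructured search. Fawzi, Flammarion, Garivier and Oufkir~\cite{FFGO23} analyzed testers without quantum memory, for unitary and completely depolarizing targets. Rosenthal, Aaronson, Subramanian, Datta and Gur~\cite{RAS24} then based a general theory on two theorems. The first says that in diamond distance, every nontrivial target is hard to certify. The second identifies an average-case replacement for that distance.

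Our main result is a simpler proof of the first theorem. We also simplify the proof of the second. The two arguments are independent, and each proves more than the theorem it replaces. We do not revisit the results of~\cite{RAS24} on certification algorithms, or on testing and tomography in the average-case distance.

\subsection{Hardness of certification in diamond distance}

The \emph{diamond norm} of a linear map $\chan L$ on $\C^{\din \times \din}$ is
\begin{equation*}
    \norm{\chan L}_\diamond \coloneqq \max_{\norm{X}_1 \le 1} \norm{(\chan L \otimes \chan I_{\din}) X}_1,
\end{equation*}
where $\norm\cdot_1$ is the trace norm and $\chan I_{\din}$ is the identity map. We prove the following:

\begin{restatable}[Linear lower bound for certification in diamond distance]{thm}{diamondlb} \label{thm:lb}
    Let $\chan N: \C^{\din \times \din} \to \C^{\dout \times \dout}$ be a channel with $\dout \ge 2$, and let $0 < \eps \le 1$. Suppose that an ancilla-assisted, coherent, adaptive tester makes $n$ queries to a channel $\chan M$, accepts with probability at least $2/3$ if $\chan M = \chan N$, and accepts with probability at most $1/3$ if $\norm{\chan M - \chan N}_\diamond \ge \eps$. Then $n \ge \din/(18\eps)$.
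\end{restatable}

This contains both the $\Omega(\sqrt{\din}/\eps)$ bound for arbitrary channels and the $\Omega(\din/\eps)$ bound for pure state replacement channels of Rosenthal et al.~\cite[Theorems 1.1 and 1.2]{RAS24}, and it proves the conjecture stated between those two theorems.\footnote{Their theorems are phrased for all $\eps > 0$, but their proofs use $\eps$ as a probability. In Appendix~\ref{app:eps} we extend the $\Omega(\din/\eps)$ bound to $\eps \le 3/2$ when $\din \ge 2$, and show that no lower bound valid for all $\chan N$ holds beyond these ranges.} No better bound can hold for all $\chan N$, up to the constant, because Chen, Wang and Zhang~\cite[Theorem 3.1]{CWZ26} certify unitary channels with $O(\din/\eps)$ queries. Table~\ref{tab:results} lists the known bounds.

Our $k$-th hard instance multiplies the amplitude of the basis state $\ket k$ by $1-\eps$ before applying $\chan N$, and spends the lost probability on a wrong output. We purify the execution on $\chan N$, and compare it with the same execution with this damping inserted. By convexity, a query increases the squared distance between the two vectors by at most $\eps$ times the weight that the undamped execution puts on $\ket k$. These weights sum to $1$ over $k$, which gives the theorem.

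The only earlier proof we know of that covers every $\chan N$ is that of~\cite{RAS24}. It perturbs $\chan N$ in a Haar random direction, fixes the tester's randomness, and follows three sequences of mixed states. It then estimates the trace norms of the cross terms created by each query, using H\"older's inequality, an eigendecomposition and Jensen's inequality. Those cross terms are also where a factor of $\sqrt{\din}$ is lost. Our proof needs none of these steps. We keep their idea of answering one hidden input with an output that $\chan N$ is unlikely to give.

The method of following one subnormalized vector, and measuring its squared distance from the unperturbed execution, is due to Regev and Schiff~\cite{RS08}. They used it for search with a faulty oracle, building on the hybrid argument of Bennett, Bernstein, Brassard and Vazirani~\cite{BBBV97}. Our inequality~\eqref{eq:step} is a version of their Lemma~5, with a shorter derivation. Rosmanis~\cite{Ros22} and Agarwal, Rao and Song~\cite{ARS26} applied the method to other imperfect oracles. Chen, Wang and Zhang~\cite[Lemma 3.3]{CWZ26} deduced an $\Omega(\din/\eps)$ bound for unitary targets from Regev and Schiff's theorem. Our observation is that unitarity is irrelevant. A dilation of $\chan N$ can be treated as part of the tester, and the analysis ignores what happens to the lost probability, so we are free to use that probability to move away from $\chan N$.

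\begin{table}[t]
    \centering
    \renewcommand{\arraystretch}{1.3}
    \begin{tabular}{|l|c|c|}
    \hline
    Target channel & Queries & Reference \\ \hline\hline
    Arbitrary & $\Omega(\sqrt{\din}/\eps)$ & \cite[Thm.\ 1.1]{RAS24} \\ \hline
    Pure state replacement & $\Omega(\din/\eps)$ & \cite[Thm.\ 1.2]{RAS24} \\ \hline
    Unitary & $\Theta(\din/\eps)$ & \cite{RS08,CWZ26} \\ \hline
    Completely depolarizing & $\Omega(\din\dout/\eps^2)$ & \cite[Thm.\ 4]{GJD26} \\ \hline
    \textbf{Arbitrary} & $\bs{\Omega(\din/\eps)}$ & Theorem~\ref{thm:lb} \\ \hline
    \end{tabular}
    \caption{Certification in diamond distance by coherent, adaptive testers, for $\dout \ge 2$ and small $\eps$. The bold row is proved here.}
    \label{tab:results}
\end{table}

\subsection{The ACID norm as an average-case norm}

Let $\Phi_d$ be the maximally entangled state on $\C^d \otimes \C^d$. The \emph{Choi operator} of a linear map $\chan L$ on $\C^{d \times d}$ is $J_{\chan L} \coloneqq (\chan L \otimes \chan I_d) \Phi_d$. Rosenthal et al.\ call $\norm{\chan L}_J \coloneqq \norm{J_{\chan L}}_1$ the \emph{average-case imitation diamond (ACID) norm}. The following theorem justifies that name:

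\begin{restatable}[Mean and concentration on Haar random inputs]{thm}{acid} \label{thm:acid}
    Let $\chan L: \C^{d \times d} \to \C^{\dout \times \dout}$ be linear, let $\bs\psi$ be a Haar random pure state on $\C^d \otimes \C^m$, and let $\bs X = \norm{(\chan L \otimes \chan I_m) \bs\psi}_1$. Then
    \begin{equation*}
        \frac{m}{2(d+m)} \norm{\chan L}_J \le \E \bs X \le \norm{\chan L}_J,
    \end{equation*}
    and for all $t \ge 0$,
    \begin{equation*}
        \Pr\bigl(|\bs X - \E \bs X| > t \norm{\chan L}_J\bigr) \le 2 \exp\bigl(-m \min(t, t^2)/12\bigr).
    \end{equation*}
\end{restatable}

If $m \ge cd$ for a constant $c>0$, then $\E \bs X = \Theta(\norm{\chan L}_J)$, and taking $t = c/(4+4c)$ shows that $\bs X = \Theta(\norm{\chan L}_J)$ except with probability $2e^{-\Omega(m)}$. This gives all of~\cite[Theorem 1.3]{RAS24}. There, the high-probability lower bound also required $m = \omega(d)$ or $\norm{\chan L}_\diamond = o(d \norm{\chan L}_J)$.\footnote{Two of the estimates behind their theorem are not subsumed by ours. Their Corollary~4.8 has the constant $m/(2d+m)$, which is better by a factor of less than $2$. Their Theorem~4.10 can be sharper when $\norm{\chan L}_\diamond / \norm{\chan L}_J$ is small.}

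We prove Theorem~\ref{thm:acid} by writing $\bs\psi$ as a normalized Gaussian matrix from the start. For the mean, the standard polarization trick for decoupling Gaussian quadratic forms (see e.g.~\cite{dlPG99}) replaces the computation of a unitary twirl in~\cite[Theorem 4.5]{RAS24}. For the tails, one gradient estimate replaces separate arguments based on L\'evy's lemma and on ratios of $\chi^2$ variables. Two ingredients follow~\cite{RAS24} and are reproved here. The majorant~\eqref{eq:Y} is from their Lemma~4.4. The estimate~\eqref{eq:alpha}, an instance of the fourth moment method~\cite{Ber97}, is the Gaussian counterpart of their Lemmas~4.6 and~4.7.

\subsection{Open problems}

\paragraph*{The easiest targets} Theorem~\ref{thm:lb} is tight for unitary channels, but Ghosh, Jackson and Datta~\cite{GJD26} showed that the completely depolarizing channel is harder. Which channels can be certified with $O(\din/\eps)$ queries?

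\paragraph*{Stronger forms of access} For unitary targets, access to a dilation of the blackbox and to its inverse lowers the complexity to $\Theta(\sqrt{\din}/\eps)$~\cite{JO26,CWZ26}. For which other targets does such access give the same complexity?

\section{Preliminaries}

Random variables are set in boldface, and $[d] = \{1, \dotsc, d\}$.

\subsection{States, channels and norms}

The Euclidean norm of a vector is $\norm\cdot$, and the Schatten $p$-norm of a matrix is $\norm\cdot_p$. We identify a pure state $\ket\psi$ with the density matrix $\psi = \kb\psi$. In particular $\ket{\Phi_d} = d^{-1/2} \sum_{i=1}^d \ket{ii}$. For a pure state $\theta$ and a density matrix $\rho$, pairing $\theta - \rho$ with the unitary $2\theta - I$ gives
\begin{equation} \label{eq:far}
    \norm{\theta - \rho}_1 \ge 2(1 - \tr(\theta\rho)).
\end{equation}
We also use that $\norm{AXB}_1 \le \norm{A}_\infty \norm{X}_1 \norm{B}_\infty$. Every channel can be implemented by applying an isometry, called a \emph{dilation}, and then tracing out an environment register. See Watrous~\cite{Wat18} for these facts.

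\subsection{The query model}

We use the most general model of~\cite{RAS24}:

\begin{dfn}[Ancilla-assisted, coherent, adaptive tester]
    A \emph{deterministic} $n$-query tester holds a query register and a finite-dimensional ancilla. It is specified by channels $\chan V_1, \dotsc, \chan V_n$ on these registers and a measurement operator $0 \le Q \le I$. It accepts a channel $\chan M$, which acts on the query register, with probability
    \begin{equation} \label{eq:acc}
        \acc(\chan M) = \tr\bigl(Q \cdot (\chan M \otimes \chan I) \chan V_n \dotsm (\chan M \otimes \chan I) \chan V_1 (\kb0)\bigr).
    \end{equation}
    A general $n$-query tester is a probability distribution over deterministic ones.
\end{dfn}

\subsection{Gaussian matrices}

This subsection is needed only for Theorem~\ref{thm:acid}. A \emph{Gaussian matrix} is a random complex matrix whose entries have independent $N(0,1/2)$ real and imaginary parts. If $\bs G \in \C^{m \times d}$ is Gaussian and $e$ is a unit vector, then $\norm{\bs G e}^2$ is a sum of $m$ independent exponential variables of mean $1$. Hence
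\begin{equation} \label{eq:gamma}
    \E \norm{\bs G e}^2 = m, \qquad
    \E \norm{\bs G e}^4 = m(m+1), \qquad
    \E \exp(a \norm{\bs G e}^2) = (1-a)^{-m} \quad (0 \le a < 1).
\end{equation}
We use the following standard form of Gaussian concentration, rescaled to variance $1/2$:

\begin{lem}[{Maurey--Pisier inequality~\cite[Theorem 2.2]{Pis86}}] \label{lem:pisier}
    Let $\bs x \in \R^N$ have independent $N(0,1/2)$ coordinates, and let $F: \R^N \to \R$ be locally Lipschitz with $\E|F(\bs x)| < \infty$. Then
    \begin{equation*}
        \E \exp\bigl(F(\bs x) - \E F(\bs x)\bigr) \le \E \exp\bigl(\pi^2 \norm{\nabla F(\bs x)}^2 / 16\bigr).
    \end{equation*}
\end{lem}

\section{Lower bound for certification in diamond distance} \label{sec:lb}

\diamondlb*

\begin{proof}
For $k \in [\din]$ let $P_k = \kb k$ and $A_k = I - \eps P_k$. Since $\dout \ge 2$, some standard basis state $\theta_k$ satisfies $\tr(\theta_k \chan N(P_k)) \le 1/2$. Define
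\begin{equation} \label{eq:Mk}
    \chan M_k(X) = \chan N(A_k X A_k) + (2\eps - \eps^2) \tr(P_k X) \, \theta_k.
\end{equation}
Both summands are completely positive, and $A_k^2 + (2\eps - \eps^2) P_k = I$, so $\chan M_k$ is a channel. By~\eqref{eq:far},
\begin{equation*}
    \norm{\chan M_k - \chan N}_\diamond
    \ge \norm{(\chan M_k - \chan N) P_k}_1
    = (2\eps - \eps^2) \norm{\theta_k - \chan N(P_k)}_1
    \ge \eps.
\end{equation*}

Fix a deterministic tester. Replace each $\chan V_j$ and each use of $\chan N$ by a dilation, and keep all of the environment registers. Let $v_0$ be the resulting unit vector just before the first query. Let $W_j$ be the isometry that performs the $j$-th query to $\chan N$ and then, if $j<n$, performs $\chan V_{j+1}$. For a given $k$, put $w_0 = v_0$ and
\begin{equation*}
    v_j = W_j v_{j-1}, \qquad w_j = W_j A_k w_{j-1},
\end{equation*}
where operators act as the identity on registers that they do not involve. Then
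\begin{equation} \label{eq:branch}
    \acc(\chan N) = \norm{\sqrt Q \, v_n}^2, \qquad \acc(\chan M_k) \ge \norm{\sqrt Q \, w_n}^2.
\end{equation}
The inequality holds because substituting~\eqref{eq:Mk} into~\eqref{eq:acc} gives $2^n$ nonnegative terms, and $\norm{\sqrt Q \, w_n}^2$ is the term that always takes the first summand.

For any vectors $v$ and $w$,
\begin{equation*}
    v - A_k w = (1-\eps)(v - w) + \eps \bigl((I - P_k)(v - w) + P_k v\bigr).
\end{equation*}
The vectors $(I-P_k)(v-w)$ and $P_k v$ are orthogonal, so by convexity of the squared norm,
\begin{equation} \label{eq:step}
    \norm{v - A_k w}^2 \le \norm{v - w}^2 + \eps \norm{P_k v}^2.
\end{equation}
Each $W_j$ preserves distances, so $\norm{v_n - w_n}^2 \le \eps \sum_{j=0}^{n-1} \norm{P_k v_j}^2$. Using~\eqref{eq:branch}, the triangle inequality, and $(x+y)^2 \le \frac32 x^2 + 3y^2$, we get
\begin{equation*}
    \acc(\chan N)
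    \le \bigl(\norm{\sqrt Q \, w_n} + \norm{v_n - w_n}\bigr)^2
    \le \frac32 \acc(\chan M_k) + 3\eps \sum_{j=0}^{n-1} \norm{P_k v_j}^2.
\end{equation*}
The unit vectors $v_j$ do not depend on $k$, so averaging over a uniformly random $\bs k \in [\din]$ gives
\begin{equation} \label{eq:final}
    \acc(\chan N) \le \frac32 \E[\acc(\chan M_{\bs k})] + \frac{3 \eps n}{\din}.
\end{equation}
This inequality is linear in the acceptance probabilities, so it holds for randomized testers too. Therefore $2/3 \le 1/2 + 3\eps n/\din$, i.e.\ $n \ge \din/(18\eps)$.
\end{proof}

\section{Proof that the ACID norm describes Haar random inputs}

\acid*

By scaling we may assume that $\norm{\chan L}_J = 1$, the case $\chan L = 0$ being trivial. Write $J = J_{\chan L}$. For $G \in \C^{m \times d}$, abbreviate $I_{\dout} \otimes G$ to $\hat G$ and define
\begin{equation*}
    f(G) = \norm{\hat G J \hat G^\dagger}_1.
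\end{equation*}
Let $\bs G \in \C^{m \times d}$ be Gaussian. The coordinates of the vector $\sqrt d \, (I_d \otimes \bs G) \ket{\Phi_d}$ are the entries of $\bs G$. Its direction is therefore Haar random and independent of its length $\norm{\bs G}_2$, and we take $\ket{\bs\psi}$ to be this direction. Since $\chan L$ and $\bs G$ act on different registers, $\norm{\bs G}_2^2 \, \bs X = d f(\bs G)$. As $\E \norm{\bs G}_2^2 = dm$, it follows that
\begin{equation} \label{eq:transfer}
    m \bs X = \E[f(\bs G) \mid \bs\psi].
\end{equation}

\subsection{Bounds on the expectation}

Let $J = \sum_j s_j u_j v_j^\dagger$ be a singular value decomposition, so that $\sum_j s_j = 1$. By the triangle and AM-GM inequalities,
\begin{equation} \label{eq:Y}
    f(G) \le Y(G) \coloneqq \frac12 \sum_j s_j \bigl(\norm{\hat G u_j}^2 + \norm{\hat G v_j}^2\bigr).
\end{equation}
We have $Y(G) = \tr(\sigma G^\dagger G)$, where $\sigma$ is the reduced state on $\C^d$ of the density matrix $\frac12 \sum_j s_j (u_j u_j^\dagger + v_j v_j^\dagger)$. Diagonalizing $\sigma$ expresses $Y(G)$ as a fixed convex combination of terms $\norm{Ge}^2$ with $\norm{e}=1$. So by~\eqref{eq:gamma} and convexity,
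\begin{equation} \label{eq:Ymgf}
    \E Y(\bs G) = m, \qquad \E \exp(a Y(\bs G)) \le (1-a)^{-m} \quad (0 \le a < 1).
\end{equation}
Together with~\eqref{eq:transfer} and~\eqref{eq:Y}, this proves that $\E \bs X \le 1$.

For the lower bound, let $\bs H$ be an independent copy of $\bs G$. For each $z \in \{\pm 1, \pm i\}$ the matrix $\bs K_z = (\bs G + z \bs H)/\sqrt2$ is again Gaussian, and expanding the products shows that
\begin{equation} \label{eq:polar}
    \hat{\bs G} J \hat{\bs H}^\dagger = \frac12 \sum_z z \, \hat{\bs K}_z J \hat{\bs K}_z^\dagger.
\end{equation}
Let $|\bs G| = (\bs G^\dagger \bs G)^{1/2}$. By unitary invariance $\E |\bs G| = \alpha I_d$, where $\alpha = \E \norm{\bs G}_1 / d$. Hence
\begin{align*}
    2 \E f(\bs G)
    &\ge \E \norm{\hat{\bs G} J \hat{\bs H}^\dagger}_1
    &&\text{by~\eqref{eq:polar}} \\
    &\ge \E \norm{(I \otimes |\bs G|) \, J \, (I \otimes |\bs H|)}_1
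    &&\text{polar decomposition} \\
    &\ge \norm{(I \otimes \E|\bs G|) \, J \, (I \otimes \E|\bs H|)}_1
    &&\text{convexity, independence} \\
    &= \alpha^2.
\end{align*}
The entries of $\bs G^\dagger \bs G$ have expected squared modulus $m(m+1)$ on the diagonal and $m$ off it, so $\E \norm{\bs G}_4^4 = dm(d+m)$. H\"older's inequality for the singular values of $\bs G$ now gives
\begin{equation} \label{eq:alpha}
    \alpha^2 = \frac{(\E \norm{\bs G}_1)^2}{d^2}
    \ge \frac{(\E \norm{\bs G}_2^2)^3}{d^2 \, \E \norm{\bs G}_4^4}
    = \frac{m^2}{d+m}.
\end{equation}
Thus $\E \bs X = \E f(\bs G)/m \ge m/(2(d+m))$.

\subsection{Tail bounds}

For all $G, \Delta \in \C^{m \times d}$, since $\norm{\hat\Delta}_\infty \le \norm{\Delta}_2$,
\begin{align*}
    |f(G + \Delta) - f(G)|
    &\le \norm{\hat G J \hat\Delta^\dagger}_1 + \norm{\hat\Delta J \hat G^\dagger}_1 + \norm{\hat\Delta J \hat\Delta^\dagger}_1
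    &&\text{triangle inequality} \\
    &\le \norm{\Delta}_2 \sum_j s_j \bigl(\norm{\hat G u_j} + \norm{\hat G v_j}\bigr) + \norm{\Delta}_2^2
    &&\text{decomposition of $J$} \\
    &\le 2 \sqrt{Y(G)} \, \norm{\Delta}_2 + \norm{\Delta}_2^2
    &&\text{Cauchy--Schwarz.}
\end{align*}
So $f$ is locally Lipschitz on $\C^{m \times d} \cong \R^{2dm}$, and $\norm{\nabla f}^2 \le 4Y$ almost everywhere. For $|\lambda| \le 1/6$ it follows that
\begin{align*}
    \E \exp\bigl(\lambda m (\bs X - \E \bs X)\bigr)
    &\le \E \exp\bigl(\lambda (f(\bs G) - \E f(\bs G))\bigr)
    &&\text{\eqref{eq:transfer}, Jensen's inequality} \\
    &\le \E \exp\bigl(\pi^2 \lambda^2 Y(\bs G)/4\bigr)
    &&\text{Lemma~\ref{lem:pisier}} \\
    &\le (1 - \pi^2\lambda^2/4)^{-m}
    &&\text{by~\eqref{eq:Ymgf}} \\
    &\le \exp(3 m \lambda^2)
    &&(1-a)^{-1} \le e^{a/(1-a)}.
\end{align*}
Markov's inequality with $\lambda = \pm\min(t,1)/6$ bounds each of the two tails by $\exp(-m \min(t,t^2)/12)$. This completes the proof of Theorem~\ref{thm:acid}. \qed

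\appendix

\section{The range of \texorpdfstring{$\eps$}{epsilon} in the lower bound} \label{app:eps}

Damping two-dimensional subspaces extends Theorem~\ref{thm:lb} past $\eps = 1$:

\begin{obs}
    If $\din, \dout \ge 2$ and $1 < \eps \le 3/2$, then every tester as in Theorem~\ref{thm:lb} makes $n \ge \din/54$ queries.
\end{obs}

\begin{proof}
Let $r = \lfloor \din/2 \rfloor \ge \din/3$, and let $P_1, \dotsc, P_r$ be mutually orthogonal rank-$2$ projections on $\C^{\din}$. Fix $k$, and let $\phi$ be maximally entangled between the range of $P_k$ and a qubit. Choose $B \in \C^{\dout \times \din}$ with $B^\dagger B = P_k$. As $U$ runs over the four Pauli operators on the range of $B$, the vectors $(UB \otimes I)\ket\phi$ are orthonormal. So one of these states $\theta$ satisfies $\tr(\theta \cdot (\chan N \otimes \chan I)\phi) \le 1/4$. Let $B_k = UB$ for that $U$, and define the channel
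\begin{equation*}
    \chan M_k(X) = \chan N\bigl((I - P_k) X (I - P_k)\bigr) + B_k X B_k^\dagger.
\end{equation*}
Then $(\chan M_k \otimes \chan I)\phi = \theta$, so $\norm{\chan M_k - \chan N}_\diamond \ge 3/2$ by~\eqref{eq:far}. The derivation of~\eqref{eq:final} used only that the $P_k$ are mutually orthogonal projections and that the second summand of $\chan M_k$ is completely positive. It therefore applies with $1$ in place of $\eps$ and $r$ in place of $\din$, and gives $n \ge r/18$.
\end{proof}

The range cannot be extended further:

\begin{xmp}
    Let $\dout = 2$ and $\chan N(X) = \tr(X) I/2$. Every channel $\chan M$ with these dimensions satisfies $\chan N(X) = \frac14 \sum_U U \chan M(X) U^\dagger$, where $U$ runs over the Pauli matrices. One of the four terms has $U=I$, so $\norm{\chan M - \chan N}_\diamond \le \frac34 \cdot 2 = 3/2$. If $\din = 1$, then $\chan M$ just prepares a qubit state $\rho$, and the distance is $\norm{\rho - I/2}_1 \le 1$. Above these thresholds no channel is $\eps$-far from $\chan N$, and a tester can accept without making any queries.
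\end{xmp}

\begin{thebibliography}{BBBV97}

\bibitem[ARS26]{ARS26} Mehil Agarwal, Shravas Rao and Fang Song. Noisy quantum query complexity via fractional block sensitivity. arXiv:2610.00506, 2026.

\bibitem[BBBV97]{BBBV97} Charles H. Bennett, Ethan Bernstein, Gilles Brassard and Umesh Vazirani. Strengths and weaknesses of quantum computing. \emph{SIAM Journal on Computing}, 26(5):1510--1523, 1997.

\bibitem[Ber97]{Ber97} Bonnie Berger. The fourth moment method. \emph{SIAM Journal on Computing}, 26(4):1188--1207, 1997.

\bibitem[CWZ26]{CWZ26} Kean Chen, Qisheng Wang and Zhicheng Zhang. Strict hierarchy for quantum channel certification to unitary. arXiv:2604.26900, 2026.

\bibitem[dlPG99]{dlPG99} V\'ictor H. de la Pe\~na and Evarist Gin\'e. \emph{Decoupling: From Dependence to Independence}. Springer, 1999.

\bibitem[FFGO23]{FFGO23} Omar Fawzi, Nicolas Flammarion, Aur\'elien Garivier and Aadil Oufkir. Quantum channel certification with incoherent measurements. In \emph{COLT}, pages 1822--1884, 2023. arXiv:2303.01188.

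\bibitem[GJD26]{GJD26} Hirak Ghosh, Andrew Jackson and Animesh Datta. Lower bounds for testing the completely depolarizing channel. arXiv:2611.20366, 2026.

\bibitem[JO26]{JO26} Sangwoo Jeon and Changhun Oh. On the query complexity of unitary channel certification. \emph{npj Quantum Information}, 12:2, 2026. arXiv:2507.17254.

\bibitem[MdW16]{MdW16} Ashley Montanaro and Ronald de Wolf. A survey of quantum property testing. \emph{Theory of Computing Graduate Surveys}, 7:1--81, 2016.

\bibitem[Pis86]{Pis86} Gilles Pisier. Probabilistic methods in the geometry of Banach spaces. In \emph{Probability and Analysis}, Lecture Notes in Mathematics 1206, pages 167--241. Springer, 1986.

\bibitem[RAS+24]{RAS24} Gregory Rosenthal, Hugo Aaronson, Sathyawageeswar Subramanian, Animesh Datta and Tom Gur. Quantum channel testing in average-case distance. arXiv:2409.12566, 2024.

\bibitem[Ros22]{Ros22} Ansis Rosmanis. Hybrid quantum-classical search algorithms. arXiv:2202.11443, 2022.

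\bibitem[RS08]{RS08} Oded Regev and Liron Schiff. Impossibility of a quantum speed-up with a faulty oracle. In \emph{ICALP}, pages 773--781, 2008. Numbering as in arXiv:1202.1027.

\bibitem[Wat18]{Wat18} John Watrous. \emph{The Theory of Quantum Information}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
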